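# Optimal adaptive election strategy on a political spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information-based model of an election, the exact range of a candidate's winning probability is obtained in closed form, for any number $N$ of candidates, when the information flow rate and the candidates' positions may be revised continually in response to the polls. The left–right order of the candidates must be preserved, and no cap is imposed on the rate. More generally, the supremum of the probability is found for every outcome defined by pairwise comparisons of support, such as a complete ranking or a D'Hondt allocation of seats. It is approached by raising at most $N-1$ left-versus-right issues in turn, and the same campaigns are best whichever candidate a fully informed electorate would choose. With three candidates it is enough to control the rate and one position. A centre candidate in last place, whose chance under a constant strategy never exceeds their poll share and can be zero, can then approach three times that share.

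## Introduction

Consider three candidates who stand from left to right and are polling at 38%, 26% and 36%. Brody and Yuasa [1] calculated their chances of winning when positions are fixed and information reaches the voters at a constant rate. They found that the chance of the centre candidate can be exactly zero. A real campaign, however, watches the polls, changes the subject, and shifts its ground. Does the centre remain a trap for such a campaign? What is the most that any strategy can achieve? Is there a chance of winning that no strategy can take away?

We answer these questions for any number of candidates. Let $p_1,\ldots,p_N$ be the current support rates, listed from left to right. Write $[j,k]$ for the set of candidates between $j$ and $k$ inclusive, in either order. We shall show that under every adaptive strategy that preserves the order of the candidates, the probability that candidate $k$ wins lies between

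$$
\underline W_k(p)=p_k\Bigg[\prod_{j<k}\Big(1-\frac{p_j}{p_k}\Big)^{+}+\prod_{j>k}\Big(1-\frac{p_j}{p_k}\Big)^{+}-1\Bigg]^{+}
\quad\text{and}\quad
\overline W_k(p)=\sum_{j=1}^N\frac{p_j\,p_k}{\max_{i\in[j,k]}p_i}. \tag{1}
$$

Empty products equal one. Both bounds are sharp when the rate is uncapped and the gaps between the candidates can be steered, for instance through the choice of issues. In the example, no constant strategy gives the centre candidate more than 26%, whereas an adaptive one can approach 78%. The upper bound is a special case of Theorem 1, which solves the corresponding problem for every outcome defined by pairwise comparisons.

The model originates in [2,3]. The strategies examined in [1] are fixed in advance, as are those in the two-player game of [4]. If arbitrary signals are allowed, the problem is one of Bayesian persuasion [5], and the range runs from $(2p_k-1)^+$ to $\sum_j\min(p_j,p_k)$. That answer takes no account of the spectrum. With two alternatives the spectrum is no constraint, and persuasion by stopping a stream of evidence is well understood [6,7]. Monotonicity constraints on a single signal are studied in [8,9]. For sequences of experiments from a restricted class, Ni, Shen and Tang [10] characterise the value abstractly as a generalised concave envelope. Here the value is found explicitly for order-preserving information. To our knowledge, neither (1) nor Theorem 1 has appeared before. The classical tools that we use are credited where they enter.

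We first define adaptive campaigns and examine an issue that divides the candidates into two camps. We then derive a family of inequalities that every order-preserving campaign obeys, and use them to find the best campaign for a prescribed outcome. A result on blocs of candidates yields the lower bound in (1). We next return to the three-candidate race and allow for news that nobody controls. Finally, we treat non-Gaussian information and several policy dimensions, and indicate what remains open.

## Information-based modelling of an adaptive campaign

Let $X\in\{1,\ldots,N\}$ be the candidate whom a fully informed electorate would choose, with $\mathbb P(X=j)=p_j>0$. Until the election at time $T$ the voters observe finitely many channels,

$$
\mathrm d\xi_t=v_X(t)\,\mathrm dt+\mathrm dB_t , \tag{2}
$$

where $B$ is a standard Brownian motion in $\mathbb R^m$, independent of $X$. The model of [1] has $m=1$ and $v_j=\sigma x_j$, where $\sigma$ is the information flow rate and $x_1<\cdots<x_N$ are the positions. We let both depend on what has been observed.

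To be precise, let $\xi$ be a standard Brownian motion under a measure $\mathbb Q$. The filtration is generated by $\xi$ and an independent random variable known at time zero. A *campaign* is a family of bounded, progressively measurable, $\mathbb R^m$-valued processes $v_1,\ldots,v_N$. The bound may differ from one campaign to another. A campaign is *ordered* if

$$
v_1(t)\le v_2(t)\le\cdots\le v_N(t)
$$

in every channel and at all times. It does not matter whether the $v_j$ are chosen by one strategist or result from the actions of several.

Define

$$
\ell_j(t)=\int_0^t v_j\cdot\mathrm d\xi-\frac12\int_0^t|v_j|^2\,\mathrm ds,\qquad Z_j=p_j\mathrm e^{\ell_j},\qquad \pi_j=\frac{Z_j}{\sum_i Z_i},
$$

and set

$$
\mathbb P_j(A)=\mathbb E^{\mathbb Q}\big[\mathrm e^{\ell_j(T)}\mathbf 1_A\big],\qquad \mathbb P=\sum_jp_j\mathbb P_j . \tag{3}
$$

By Girsanov's theorem, $\mathbb P_j$ describes (2) given $X=j$. By the Bayes formula, $\pi_j(t)$ is the posterior probability that $X=j$. As in [1], this is the support rate of candidate $j$, and the candidate with the largest $\pi_j(T)$ wins. Ties are settled by any fixed rule.

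By Brownian scaling, a campaign designed for $[0,\rho^2T]$ can be run on $[0,T]$, with $v$ multiplied by $\rho$, without changing the law of the final value of $\ell$. We call this *speeding up* the campaign.

## Two-camp scenario

A *wing* is a set $\{1,\ldots,i\}$ or $\{i+1,\ldots,N\}$ with $1\le i<N$. An *attack* on a wing $S$ at rate $\rho$ uses one channel, with $v_j=0$ outside $S$. Inside $S$ we take $v_j=-\rho$ for a left wing and $v_j=\rho$ for a right wing. This is an ordered campaign, and it represents an issue on which $S$ disagrees with everyone else.

During an attack the $\ell_j$ outside $S$ stand still. Those inside all receive the increment $\pm\rho\,\mathrm d\xi-\frac12\rho^2\mathrm dt$. An attack of *depth* $d$ is complete when these increments first add up to $-d$.

Suppose that several attacks of total depth $D$ are made in succession, after which no information is released. Under $\mathbb Q$, by the strong Markov property, the completion time $\tau$ is distributed as the first passage time to $D$ of a Brownian motion with variance rate $\rho^2$ and drift $\frac12\rho^2$. Hence $\mathbb Q(\tau\le T)=H(D,\rho^2T)$, where

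$$
H(D,s)=\mathcal N\Big(\frac{s/2-D}{\sqrt s}\Big)+\mathrm e^{D}\,\mathcal N\Big(-\frac{s/2+D}{\sqrt s}\Big)
$$

and $\mathcal N$ is the normal distribution function. Note that $H(D,s)\to1$ as $s\to\infty$. Let $D_j$ be the total depth of the attacks on wings containing $j$. On $\{\tau\le T\}$ we have $\ell_j(T)=-D_j$, so (3) gives

$$
\mathbb P_j(\tau\le T)=\mathrm e^{-D_j}H(D,\rho^2T). \tag{4}
$$

With two candidates, a trailing candidate with support $p$ attacks to a depth just over $\log((1-p)/p)$. For large $\rho$ this wins with probability close to $2p$, the familiar value in persuasion theory [5].

With $N$ candidates, attacks can be aimed at any final poll. For $y\in\mathbb R^N$ write $\Delta_iy=y_{i+1}-y_i$ and

$$
\Lambda(y)=y_1+\sum_{i=1}^{N-1}(\Delta_iy)^+ .
$$

For each $j$ we then have

$$
\Lambda(y)-y_j=\sum_{i\ge j}(\Delta_iy)^++\sum_{i<j}(\Delta_iy)^-\ \ge 0. \tag{5}
$$

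For each $i$, attack $\{1,\ldots,i\}$ if $\Delta_iy>0$ and $\{i+1,\ldots,N\}$ if $\Delta_iy<0$, to depth $|\Delta_iy|$. By (5) we have $D_j=\Lambda(y)-y_j$. Thus at most $N-1$ attacks produce final support rates proportional to $(p_i\mathrm e^{y_i})_i$, with $\mathbb P_j$-probability at least

$$
\mathrm e^{y_j-\Lambda(y)}H(D,\rho^2T). \tag{6}
$$

Let $\mathcal L$ be the set of vectors $L_j=f_jg_j$ in which $f$ is nondecreasing, $g$ is nonincreasing, and both take values in $(0,1]$. Then

$$
(\mathrm e^{y_j})_j\in\mathcal L\iff\Lambda(y)\le0 . \tag{7}
$$

Indeed, $\Lambda$ is subadditive and equals $\max_jy_j$ on monotone vectors, which gives the forward implication. For the converse, solving (5) for $y_j$ exhibits the two factors.

## Limits imposed by the political spectrum

We now look for constraints that apply to every ordered campaign. For $\theta\in[0,1]^{N-1}$ define the linear functional

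$$
A_\theta(y)=y_1+\sum_i\theta_i\Delta_iy ,
$$

so that $\Lambda=\max_\theta A_\theta$. The coefficients of the $y_j$ sum to one, but some may be negative. An example is $y_1-y_2+y_3$.

Let $v_1\le\cdots\le v_N$ be real numbers with gaps $\omega_i=\Delta_iv\ge0$. Write $v_j=v_1+\sum_i\omega_i\mathbf 1_{\{j>i\}}$, and observe that $A_\theta$ sends the vector $(\mathbf 1_{\{j>i\}})_j$ to $\theta_i$. With $v^2=(v_j^2)_j$, expanding the square gives

$$
A_\theta(v^2)-A_\theta(v)^2=\sum_{i,h}\omega_i\omega_h\,\theta_{\max(i,h)}\big(1-\theta_{\min(i,h)}\big)\ge0 . \tag{8}
$$

This is the quadratic case of the Jensen–Steffensen inequality [11].

For an ordered campaign we have

$$
A_\theta(\ell(T))=\int_0^TA_\theta(v)\cdot\mathrm d\xi-\frac12\int_0^TA_\theta(|v|^2)\,\mathrm dt .
$$

Applying (8) in each channel, we see that $\exp A_\theta(\ell(T))$ is at most the stochastic exponential of $\int A_\theta(v)\cdot\mathrm d\xi$ at time $T$. Therefore

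$$
\mathbb E^{\mathbb Q}\big[\exp A_\theta(\ell(T))\big]\le1\qquad\text{for all }\theta\in[0,1]^{N-1}. \tag{9}
$$

When all the coefficients are nonnegative, (9) follows from Hölder's inequality and holds for any campaign. The cases with negative coefficients carry the effect of the spectrum. The three-term case $y_j-y_i+y_k$, with $i\in[j,k]$, is known from one-sided sequential testing; see [12].

## Optimal campaign for a prescribed outcome

An *outcome* is a set

$$
K=\{z\in(0,\infty)^N:\ z_a\le c_{ab}z_b\ \text{ for all }(a,b)\in E\},
$$

where $E$ is a set of ordered pairs of distinct candidates and $c_{ab}>0$. We require the set $K^\circ$ on which all the inequalities are strict to be nonempty. Examples are a given winner, a win by a given ratio, a given pair in the top two places, and a complete ranking. A D'Hondt allocation of seats $(s_1,\ldots,s_N)$ is another, since it is characterised by $z_a/(s_a+1)\le z_b/s_b$ whenever $s_b\ge1$.

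The condition $\pi(T)\in K$ says that $\ell(T)$ lies in the polyhedron

$$
\mathcal D=\{y:\ y_a-y_b\le\gamma_{ab}\ \text{ for }(a,b)\in E\},\qquad\gamma_{ab}=\log(c_{ab}p_b/p_a).
$$

In view of (6), a strategist who believes that $X=j$ would like to minimise $\Lambda(y)-y_j$ over $\mathcal D$. We first show that these $N$ problems have a common solution. The argument uses the decomposition into level sets that is standard in discrete convex analysis [13].

The function $\Lambda(y)-N^{-1}\sum_jy_j$ is convex, piecewise linear and nonnegative, so it has a minimiser $y^*$ on $\mathcal D$. Neither the function nor $\mathcal D$ changes when a constant is added to all coordinates, so we may take $\Lambda(y^*)=0$. The directional derivative of $\Lambda$ at $y^*$ is

$$
\Lambda'(h)=h_1+\sum_i\psi_i(\Delta_ih),
$$

where $\psi_i(u)$ is $u$, $u^+$ or $0$ according as $\Delta_iy^*$ is positive, zero or negative.

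Take any $y\in\mathcal D$, put $h=y-y^*$, and write

$$
h=c\mathbf 1+\sum_rs_r\mathbf 1_{U_r},
$$

where $c=\min h$, the $s_r$ are positive, and the $U_r$ are nonempty upper level sets of $h$. Then $c+\sum_rs_r=\max h$. For fixed $i$, no two of the numbers $\Delta_i\mathbf 1_{U_r}$ have opposite signs. Hence

$$
\Lambda'(h)=c+\sum_rs_r\Lambda'(\mathbf 1_{U_r}).
$$

If the constraint $(a,b)$ is tight at $y^*$, then $h_a\le h_b$, and so $\mathbf 1_{U_r}(a)\le\mathbf 1_{U_r}(b)$. A small step from $y^*$ in the direction $\mathbf 1_{U_r}$ therefore stays in $\mathcal D$. Minimality gives $\Lambda'(\mathbf 1_{U_r})\ge|U_r|/N>0$. But $\Lambda'(\mathbf 1_{U_r})$ is an integer, so it is at least one. By convexity,

$$
\Lambda(y)\ \ge\ \Lambda'(h)\ \ge\ \max_j\,(y_j-y_j^*)\qquad\text{for all }y\in\mathcal D. \tag{10}
$$

Set $L_j^*=\mathrm e^{y_j^*}$. By (7) and (10), $L^*$ is the componentwise greatest $L\in\mathcal L$ with $(p_jL_j)_j\in K$.

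Next we show that no ordered campaign does better. Fix $j$. By (10),

$$
\min_{y\in\mathcal D}\ \max_\theta\ \big(A_\theta(y)-y_j\big)=-y_j^* .
$$

Linear programming duality allows us to exchange the minimum and the maximum. Thus there is a single $\theta$, depending on $j$, such that $y_j\le y_j^*+A_\theta(y)$ throughout $\mathcal D$. From (3) and (9),

$$
\mathbb P_j(\pi(T)\in K)=\mathbb E^{\mathbb Q}\big[\mathrm e^{\ell_j(T)}\mathbf 1_{\{\ell(T)\in\mathcal D\}}\big]\le L_j^*\,\mathbb E^{\mathbb Q}\big[\exp A_\theta(\ell(T))\big]\le L_j^* .
$$

Finally, since $K^\circ$ is nonempty, there are points $y$ arbitrarily close to $y^*$ that satisfy all the constraints strictly. Aim at such a point and take $\rho$ large. Then (6) is as close to $L_j^*$ as we please, for all $j$ at once. We have proved the following.

**Theorem 1.** *Let $K$ be an outcome. Among the vectors $L\in\mathcal L$ with $(p_jL_j)_j\in K$ there is a componentwise greatest one, $L^*$. Every ordered campaign satisfies*

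$$
\mathbb P_j(\pi(T)\in K)\le L_j^*\qquad(j=1,\ldots,N).
$$

*For each $\varepsilon>0$ there is one sequence of at most $N-1$ attacks, at a sufficiently high rate, with $\mathbb P_j(\pi(T)\in K^\circ)\ge L_j^*-\varepsilon$ for every $j$. In particular, the supremum of $\mathbb P(\pi(T)\in K)$ over ordered campaigns is $\sum_jp_jL_j^*$.*

The vector $L^*$ is computed by one linear programme. Because the same campaign is best for every $j$, a strategist has no reason to alter it on account of a private opinion about $X$.

For the outcome that $k$ wins, $L^*$ can be written down. Define

$$
r_{jk}=\frac{p_k}{\max_{i\in[j,k]}p_i}. \tag{11}
$$

As a function of $j$ this rises to the value one at $j=k$ and then falls, so it belongs to $\mathcal L$. It also satisfies $p_jr_{jk}\le p_k$. Now let $L=fg\in\mathcal L$ satisfy $p_iL_i\le p_kL_k$ for all $i$. If $j\le i\le k$, then

$$
L_jL_k\le f_jg_k\le f_ig_i=L_i\le\frac{p_k}{p_i}L_k ,
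$$

and the case $k\le i\le j$ is symmetric. Hence $L_j^*=r_{jk}$, and the supremum of the winning probability is $\overline W_k(p)$.

The corresponding campaign is simple. Candidate $k$ looks outwards along the spectrum, in each direction in turn. On meeting a rival whose initial support exceeds that of $k$ and of everyone passed so far, $k$ attacks the wing beginning with that rival until the rival falls just behind. Those standing beyond the rival lose support as well, which accounts for the maximum in (1).

The spectrum costs no candidate anything, in the sense that $\overline W_k=\sum_j\min(p_j,p_k)$ for all $k$, precisely when $\max_{[j,k]}p=\max(p_j,p_k)$ for all $j,k$. This says that the support rates first weakly fall and then weakly rise, as in a polarised electorate.

For other polls and other outcomes the cost can be exponentially large. Let $N=2n+1$ and $p\propto(1,2,1,\ldots,2,1)$, and ask that no even-numbered candidate finish ahead of a neighbour. By (5) the best target is an exact tie, which gives $L_j^*=2^{-n}$ for odd $j$ and $2^{-n-1}$ for even $j$. The supremum is therefore $2^{-n}(2n+1)/(3n+1)$. An unordered message, sent with probability one for odd $X$ and one half for even $X$, achieves $2^n$ times as much.

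## Blocs and the security of a front-runner

To minimise the chance that $k$ wins is to maximise the chance that one of the others does. This is a union of outcomes, to which Theorem 1 does not apply. We treat an arbitrary bloc $C$ of candidates, conditionally on $X=j\notin C$. Set

$$
\Pi_-=\prod_{k\in C,\ k<j}(1-r_{jk}),\qquad\Pi_+=\prod_{k\in C,\ k>j}(1-r_{jk}).
$$

We first show that the $\mathbb P_j$-probability that some member of $C$ to the right of $j$ finishes first, or equal first, is at most $1-\Pi_+$. We may assume that $\Pi_+>0$. For each such member $k$, let $i=i(k)$ maximise $p_i$ over $[j,k]$, and put $Y_k=Z_k/Z_i$. Then $Y_k(0)=r_{jk}<1$. Under $\mathbb P_j$, Itô's formula gives

$$
\frac{\mathrm dY_k}{Y_k}=(v_k-v_i)\cdot\mathrm dB-(v_k-v_i)\cdot(v_i-v_j)\,\mathrm dt .
$$

Because the campaign is ordered, each $Y_k$ has nonpositive drift and any two have nonnegative covariation.

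Let $\tau$ be the first time that one of them reaches one. Up to $\tau$, both the first-order and the second-order drift terms of $\prod_k(1-Y_k)$ are nonnegative. The stopped product is thus a submartingale with values in $[0,1]$, and at time $T$ it vanishes on $\{\tau\le T\}$. It follows that $\mathbb P_j(\tau>T)\ge\Pi_+$. A member who finishes first has $Y_k(T)\ge1$, so the assertion follows. The same argument applies on the left, and therefore

$$
\mathbb P_j(\text{a member of }C\text{ finishes first or equal first})\le\min(1,\,2-\Pi_--\Pi_+). \tag{12}
$$

The product bound is a martingale analogue of Slepian's inequality for positively correlated Gaussian variables [14].

To approach (12), we try the members one at a time from the outside inwards, and play the two sides against each other. (A one-at-a-time construction, without a spectrum, appears in [15].) We use one channel and keep $v_j=0$, so that $\mathbb P_j=\mathbb Q$. For $k\in C$ put

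$$
u_k=\frac{Z_k}{(1+\varepsilon)\max_{i\in[j,k]}p_i},
$$

with $\varepsilon\in(0,1)$ so small that every $u_k(0)$ exceeds $\varepsilon$. Initially all members are *in play*. Let $F$ and $G$ be the values of $1-\prod(1-u_k)$ over the members in play to the left and to the right of $j$, respectively.

Suppose that both sides have members in play, the outermost being $a<j$ and $b>j$. Write $F=1-\lambda(1-u_a)$ and $G=1-\mu(1-u_b)$, where $\lambda,\mu\in(0,1]$. Choose

$$
v_i=-\mu u_b\quad(i\le a),\qquad v_i=0\quad(a<i<b),\qquad v_i=\lambda u_a\quad(i\ge b).
$$

This is ordered, and $a$ and $b$ are the only members in play who move. Since $\mathrm dZ_i=Z_iv_i\,\mathrm d\xi$, we have

$$
\mathrm dG=-\mathrm dF=\lambda\mu\,u_au_b\,\mathrm d\xi .
$$

If only one side has members in play, attack at unit rate the wing that begins with its outermost member in play. In either case, a member whose $u_k$ falls to $\varepsilon$ is removed from play. We stop with *success* when a member in play reaches $u_k=1$, and with *failure* when none is left.

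In each stage a moving $u_k$ is a $\mathbb Q$-martingale in $[\varepsilon,1]$ with volatility bounded away from zero, so the procedure ends almost surely. Each $Z_i$ either stands still or moves in proportion to such a $u_k$, so all the $Z_i$ are bounded. After speeding up, the probability of not finishing by time $T$ is therefore arbitrarily small under every $\mathbb P_i$.

Consider $M=\min(1,F+G)$. Within a stage it is constant if both sides are in play, and is a bounded martingale otherwise. At each removal it drops by at most $\varepsilon$. It ends at one on success and at zero on failure. Hence

$$
\mathbb Q(\text{success})\ge M(0)-N\varepsilon , \tag{13}
$$

and $M(0)$ tends to the right side of (12) as $\varepsilon\to0$.

Suppose that success comes through a member $b>j$. The candidates $j,\ldots,b-1$ have never moved, so $b$ is strictly ahead of all of them. Sufficiently deep attacks on $\{i<j\}$ and $\{i>b\}$, where these are nonempty, make $b$ the outright winner. These attacks are completed $\mathbb Q$-almost surely, and can be speeded up with the rest. Success on the left is handled in the same way. This proves:

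**Theorem 2.** *For any set $C$ of candidates and any $j\notin C$, the supremum over ordered campaigns of $\mathbb P_j(\text{the winner belongs to }C)$ is $\min(1,\,2-\Pi_--\Pi_+)$.*

Now let $j=k$, and let $C$ consist of all the rivals of $k$. If every rival on the left has $p_i<p_k$, then $r_{ki}=p_i/p_k$ for each of them. Otherwise the nearest one with $p_i\ge p_k$ has $r_{ki}=1$. In both cases $\Pi_-=\prod_{i<k}(1-p_i/p_k)^+$, and similarly on the right. By (12),

$$
\mathbb P(k\text{ wins})\ge p_k\,\mathbb P_k(k\text{ wins})\ge p_k(\Pi_-+\Pi_+-1)^+=\underline W_k(p).
$$

To see that this is sharp, run the procedure above without the two final attacks. On success, $k$ is strictly behind a rival. On failure, every rival has $Z_i\le2\varepsilon$. Indeed, this holds when $i$ is removed, and each member $h$ tried later on the same side multiplies $Z_i$ by the net factor $\varepsilon/u_h(0)<1$. Since $Z_k=p_k$ throughout,

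$$
\mathbb P(\text{failure})=\mathbb E^{\mathbb Q}\Big[\mathbf 1_{\text{failure}}\sum_iZ_i\Big]\le p_k\,\mathbb Q(\text{failure})+2N\varepsilon .
$$

By (13), the right side is at most $\underline W_k(p)+o(1)$ as $\varepsilon\to0$. Intermediate winning probabilities are obtained by choosing between two campaigns at random at time zero. Together with the preceding section, this establishes (1).

**Theorem 3.** *The infimum and the supremum of the winning probability of candidate $k$, over all ordered campaigns, are $\underline W_k(p)$ and $\overline W_k(p)$. Both can be approached with a single channel, and every value strictly between them is attained.*

Since $(\Pi_-+\Pi_+-1)^+\le\Pi_-\Pi_+$, a front-runner with given rivals has the best guarantee at an end of the spectrum. For example, let the leader have 50% and two rivals 25% each. On a flank, the leader wins with probability at least $1/8$ under every ordered campaign. In the centre, the leader's chance can be driven arbitrarily close to zero.

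## Three-candidate competition and implementation

For general $N$, our campaigns require control of all the gaps between the candidates. For $N=3$, the two instruments considered in [1] suffice: *the optimal values in Theorems 1–3 can be approached with two of the positions held fixed, by steering only the rate and the third position, with the order kept strict.*

To see this, note that each value was approached with one channel and through an open set of final polls. Any such campaign is a limit in $L^2(\mathrm dt\times\mathbb Q)$ of ordered campaigns that are constant on the cells of a fixed time grid: take the average over the preceding cell. Adding $\delta j$ to $v_j$, with $\delta\downarrow0$, makes the order strict. Along this approximation $\ell(T)$ converges in $\mathbb Q$-probability. By (3) and Fatou's lemma, no probability of an open set is lost in the limit.

A strictly ordered triple can be written uniquely as $v_j=\sigma x_j+c$, with $\sigma>0$ and two of the $x_j$ prescribed in the correct order. The common term $c$ is known to the voters at the start of each cell and has no effect on their inference. This proves the assertion.

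Let us compare constant and adaptive strategies when $p_2\le\min(p_1,p_3)$. For a constant rate $\sigma>0$ and positions $x_1<x_2<x_3$, put

$$
s_j=\sigma|x_j-x_2|\sqrt T,\qquad d_j^\pm=\frac{\log(p_2/p_j)\pm\frac12s_j^2}{s_j}\qquad(j=1,3).
$$

Then $\mathbb P_j(Z_2>Z_j)=\mathcal N(d_j^-)$ and $\mathbb P_2(Z_j>Z_2)=\mathcal N(-d_j^+)$ at time $T$. If the centre candidate has any chance of winning, the events $\{Z_1>Z_2\}$ and $\{Z_3>Z_2\}$ correspond to disjoint half-lines of values of $\xi_T$. In that case

$$
\mathbb P(2\text{ wins})\le p_2+\sum_{j=1,3}\big[p_j\mathcal N(d_j^-)-p_2\mathcal N(-d_j^+)\big]\le p_2 .
$$

The last step holds because $p_j\mathcal N'(d_j^-)=p_2\mathcal N'(-d_j^+)$, $d_j^-\le-d_j^+$, and $\mathcal N/\mathcal N'$ is increasing.

By contrast, $\overline W_2=3p_2$. The centre candidate stands beside the right-hand rival until the left-hand rival has been overtaken, then changes sides until the right-hand rival has been overtaken, and then stops the flow of information. For polls of 38%, 26% and 36% the ranges are as follows.

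| Candidate | Support | Infimum | Supremum |
|---|---|---|---|
| Left | 38% | 0.63% | 100% |
| Centre | 26% | 0 | 78% |
| Right | 36% | 0 | 98% |

A high rate is not needed to escape the trap. With $x=(1,2,3)$, $\sigma=0.25$ and $T=1$, the centre candidate's chance is zero [1]. At the same rate, and with the rivals unmoved, the switching campaign has $\rho=0.5$ and $D\approx0.705$. By (4) it wins with probability above 17%.

It is pointed out in [1] that no candidate controls the whole flow of information. Suppose therefore that the voters also observe a channel $\xi^0$, with independent noise and constant drifts $\sigma x_j$, which nobody can alter. Let $\pi^0(t)$ be the support rates that this channel alone would produce. The campaign uses the other channels and may react to $\xi^0$.

Under $\mathbb Q$ the channels are independent, and their likelihoods multiply. Fixing the path $w$ of $\xi^0$ turns the campaign into an ordinary ordered campaign $v^w$. Writing $W(q,v)$ for the winning probability of $k$ under $v$ from initial polls $q$, we obtain from Fubini's theorem

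$$
\mathbb P(k\text{ wins})=\mathbb E\big[W(\pi^0(T),v^{\xi^0})\big]. \tag{14}
$$

Theorem 3 bounds the integrand on both sides.

These bounds can be approached by acting at the last moment. For a fixed campaign, the probability of an outright win is lower semicontinuous in $q$ by Fatou's lemma, while $\overline W_k$ is continuous. Hence any compact set $\Gamma$ of positive polls is covered by finitely many open sets, on each of which one campaign is $\varepsilon$-optimal. Choose $\eta>0$ so that the $\eta$-ball about each point of $\Gamma$ lies in one of these sets.

Remain silent until time $T-\delta$. If $\pi^0(T-\delta)\in\Gamma$, select a set containing its $\eta$-ball and run the corresponding campaign, speeded up to fit the remaining time. For large $\Gamma$ and small $\delta$, with probability at least $1-\varepsilon$ a set is selected and contains $\pi^0(T)$. Then (14) is within $2\varepsilon$ of its upper bound. The lower bound is treated in the same way, using outright defeat.

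**Theorem 4.** *In the presence of the uncontrolled channel $\xi^0$, the infimum and the supremum of the winning probability of $k$, over ordered campaigns on the other channels, are $\mathbb E[\underline W_k(\pi^0(T))]$ and $\mathbb E[\overline W_k(\pi^0(T))]$.*

For the centre candidate of three, $\overline W_2(q)=q_2+\min(q_1,q_2)+\min(q_3,q_2)$, and the supremum is

$$
p_2+\sum_{j=1,3}\big[p_j\mathcal N(d_j^-)+p_2\mathcal N(-d_j^+)\big].
$$

For the parameters above this is about 77%.

## Other forms of information and further policy dimensions

The bounds do not rely on Gaussian noise. Suppose that the voters receive a fixed finite number of adaptively chosen real signals. Given the past and $X=j$, each has a positive density $f_j$ with respect to a common measure, and each ratio $f_{j+1}/f_j$ is nondecreasing. This is the usual monotone likelihood ratio condition [16].

The analogue of (9) follows by iteration once we know that $\int\exp A_\theta(\log f)\le1$ for one signal. The integral is convex in $\theta$, so we may take each $\theta_i\in\{0,1\}$. Put $g_1=f_1$ and $g_{i+1}=g_i(f_{i+1}/f_i)^{\theta_i}$. Then $g_i/f_i$ is nonincreasing. If $\theta_i=1$, Chebyshev's inequality for oppositely monotone functions gives

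$$
\int g_{i+1}=\int\frac{g_i}{f_i}\,\frac{f_{i+1}}{f_i}\,f_i\le\int g_i .
$$

Hence $\int g_N\le1$, as required.

For (12), a signal multiplies each $Y_k$ by $f_k/f_{i(k)}$. This factor has $\mathbb P_j$-mean at most one, by the three-term case of what we have just shown. The factors belonging to one side of $j$ are monotone in the same direction. The inequalities of Chebyshev and Jensen then show that $\prod_k(1-Y_k)^+$, taken over that side, is a submartingale, and (12) follows.

Thus *the bounds in Theorems 1–3 hold for every such sequence of signals*. Theorem 1 also remains sharp, with at most $N-1$ binary signals. An attack of depth $d$ on $S$ is replaced by a signal that reads "yes" with probability $(1-\delta)\mathrm e^{-d}$ on $S$ and $1-\delta$ elsewhere, and $\delta$ is sent to zero.

Now return to Brownian noise, and suppose that the candidates occupy distinct points of a policy space of any dimension. Let $\mathcal S$ be the family of nonempty proper sets of candidates that can be cut off by a hyperplane. Call a campaign *admissible* if, in each channel and at each time, every nonempty proper upper level set of $j\mapsto v_j$ belongs to $\mathcal S$. Any $S\in\mathcal S$ can then be attacked, and (4) is unchanged.

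For an outcome $K$ and a candidate $j$, consider the linear programme

$$
\kappa_j=\min\Big\{\sum_{S\ni j}d_S:\ d_S\ge0,\ -\sum_{S\in\mathcal S}d_S\mathbf 1_S\in\mathcal D\Big\}.
$$

It is feasible, because $\mathcal S$ contains the wings of a generic projection onto a line. By (4), attacks achieve $K$ with $\mathbb P_j$-probability approaching $\mathrm e^{-\kappa_j}$.

Let $\nu_{ab}\ge0$ be optimal dual multipliers, and put $\alpha=e_j+\sum\nu_{ab}(e_b-e_a)$, where the $e_i$ are the coordinate vectors. Dual feasibility says that $\alpha(S):=\sum_{i\in S}\alpha_i\ge0$ for all $S\in\mathcal S$. Strong duality says that $\kappa_j=-\sum\nu_{ab}\gamma_{ab}$, whence $\alpha\cdot y\ge y_j+\kappa_j$ on $\mathcal D$. The entries of $\alpha$ sum to one and $\mathcal S$ is closed under complements, so $\alpha(S)\le1$ as well.

In each channel of an admissible campaign we can write $v=c\mathbf 1+\sum_r\omega_r\mathbf 1_{S_r}$, with $\omega_r\ge0$ and nested $S_r\in\mathcal S$. Then

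$$
\alpha\cdot v^2-(\alpha\cdot v)^2=\sum_{r,s}\omega_r\omega_s\big[\alpha(S_r\cap S_s)-\alpha(S_r)\alpha(S_s)\big]\ge0 .
$$

As in (9), this gives $\mathbb E^{\mathbb Q}[\mathrm e^{\alpha\cdot\ell(T)}]\le1$, and therefore $\mathbb P_j(\pi(T)\in K)\le\mathrm e^{-\kappa_j}$.

**Theorem 5.** *In a policy space of any dimension, for every outcome $K$ and each fixed $j$, the supremum of $\mathbb P_j(\pi(T)\in K)$ over admissible campaigns is $\mathrm e^{-\kappa_j}$.*

Already in the plane, however, no single campaign need be best for all $j$. Place candidate 4 inside the triangle formed by candidates 1, 2 and 3. Let $p\propto(1,1,1,2)$, and let $K$ be the outcome that 1 finishes first or equal first. An attack on $\{3,4\}$ shows that $\kappa_2=0$, and one on $\{2,4\}$ shows that $\kappa_3=0$.

The vector $\alpha=(\frac12,\frac12,\frac12,-\frac12)$ has $\alpha(S)\in[0,1]$ for all $S\in\mathcal S$. On $K$ the ratios $u=Z_2/Z_1$ and $w=Z_3/Z_1$ are at most one, and

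$$
\mathrm e^{\alpha\cdot\ell}\ge\mathrm e^{\ell_1}\sqrt{2uw}\ge\sqrt2\,\mathrm e^{\ell_1}(u+w-1)=\sqrt2\,\big(\mathrm e^{\ell_2}+\mathrm e^{\ell_3}-\mathrm e^{\ell_1}\big).
$$

Integrating over $\{\pi(T)\in K\}$, we find that the $\mathbb P_2$- and $\mathbb P_3$-probabilities of $K$ sum to at most $1+2^{-1/2}$. They cannot both be close to one.

## Discussion

The left–right order of the candidates, together with today's polls, confines each winning probability to the range (1). The bounds require no estimate of the rate, of the distances between the candidates, or of the time to the election. They hold under any behaviour of competing strategists that results in an ordered campaign, and so in any equilibrium of that kind.

The results also change the picture of the centre ground. With three candidates, (1) gives the centre candidate exactly the range that arbitrary signals would allow. The spectrum constrains only the flanks, where it can lower the best chance of a challenger and raise the worst chance of a front-runner. The vanishing probability found in [1] is a consequence of holding the positions fixed.

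Several problems are not solved here. If the rate is capped, or if only one position can be moved among four or more candidates, our bounds remain valid but we do not claim that they are sharp. Theorems 2 and 5 are conditional on $X$. Averaging them gives upper bounds for the unconditional chance of a general bloc, and of an outcome in several dimensions, and the last example shows that such a bound need not be sharp. Finally, we have found the range of each winning probability separately. The set of all attainable vectors of winning probabilities remains to be determined.
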